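# A Short Convergence Proof for the Riemannian Inexact Newton Method under a Local Step Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiang, Lin and Jin proposed a Riemannian inexact Newton backtracking method for constructing a real matrix with prescribed eigenvalues and singular values. Their main theorem asserts that, in the absence of breakdown, any limit point of the iterates is a solution and is approached quadratically. We give a short proof, from Taylor's formula and one telescoping sum, under a hypothesis that their argument also uses: near the limit point, the Newton directions are bounded by a constant multiple of the residual. Examples of order three show that the statement is false if this hypothesis is dropped. In the appendix we show that the differential is not surjective at any solution, so the usual surjectivity assumption cannot take its place.

**Mathematics Subject Classification** 15A29 · 65H10

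**Keywords** Inverse eigenvalue and singular value problems, inexact Newton method, backtracking, quadratic convergence

## 1 Introduction

The eigenvalues and singular values of a square matrix constrain each other. When they are ordered so that $|\lambda_1|\ge\dots\ge|\lambda_n|$ and $\sigma_1\ge\dots\ge\sigma_n$, Weyl [12] proved that

$$\prod_{j=1}^k|\lambda_j|\le\prod_{j=1}^k\sigma_j\quad(1\le k<n),\qquad \prod_{j=1}^n|\lambda_j|=\prod_{j=1}^n\sigma_j. \tag{1.1}$$

Horn [7] showed that there is no other constraint for complex matrices. Asking for a real matrix gives the inverse eigenvalue and singular value problem:

> **(IESP)** From a self-conjugate list $\lambda_1,\dots,\lambda_n$ and nonnegative numbers $\sigma_1,\dots,\sigma_n$ obeying (1.1), construct a real matrix having these eigenvalues and singular values.

Direct constructions appear in [4, 8]. Chiang, Lin and Jin [3] instead write the IESP as an equation $F(X)=\mathbf 0$ on a matrix manifold and apply an inexact Newton method with backtracking. Their main result, Theorem 3.4 of [3], says that a run which does not break down converges quadratically to any limit point $X_*$, and that $F(X_*)=\mathbf 0$. Two features of its proof motivate this paper.

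- **It has many stages.** The residual is controlled by an infinite product, and convergence is obtained by contradiction from repeated excursions out of a ball. Full steps need a further argument, and the rate needs a geometric series.
- **It uses a hypothesis that the statement omits.** Inequality (3.3) of [3] bounds the Newton direction by a multiple of $\|F(X_k)\|$ near $X_*$. It is deduced from a local bound on the pseudoinverse of $DF$, which does not follow from smoothness.

We state this step bound as a hypothesis, called (H), and prove all the conclusions of [3, Theorem 3.4] from it. We also do without the standing assumption in [3] that the limit point is unique. We do not prove the printed statement without (H), because that statement is false, even for runs with a unique limit point.

The method and its established proof go back to Eisenstat and Walker [5]. Simonis [10] treated underdetermined systems, and Zhao, Bai and Jin [13] carried the analysis to manifolds, assuming that the differential is surjective at the limit point. Wang, Zhao and Bai [11] make the same assumption for a nonmonotone variant.

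Our ingredients are classical. A hypothesis of type (H), and the comparison of a step with the decrease of the residual, come from [5, Theorem 3.5]. Polyak and Tremba [9] use the same Taylor inequality to show that only finitely many steps are damped, for exact directions and an explicit step-size rule. Trapping iterates by a telescoping sum is familiar from descent methods [1].

The simplification lies in the order of the argument. We show *first* that all late steps taken near $X_*$ are full. A single telescoping inequality then gives both convergence and the rate, and no auxiliary lemma is needed.

Section 2 recalls the method, and section 3 contains the whole proof. Section 4 gives examples concerning (H), and section 5 concludes. The appendix examines the rank of $DF$ at a solution.

## 2 Riemannian inexact Newton method

Put $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Let $\Lambda$ be block diagonal, with a block $\begin{bmatrix}\alpha&\beta\\-\beta&\alpha\end{bmatrix}$ for each nonreal pair $\alpha\pm\beta\sqrt{-1}$ and a $1\times1$ block for each real eigenvalue. Let $\mathcal W(n)$ be the space of strictly block upper triangular matrices for this partition. The equation studied in [3] is

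$$F(U,V,W):=U\Sigma V^\top-(\Lambda+W)=\mathbf 0$$

on $\mathcal M=\mathcal O(n)\times\mathcal O(n)\times\mathcal W(n)$. We use the Frobenius metric and write $\operatorname{dist}$ for the Riemannian distance. Tangent vectors have the form $\xi=(\Omega_1U,\Omega_2^\top V,\Delta W)$ with $\Omega_1,\Omega_2$ skew-symmetric, and

$$DF(X)[\xi]=\Omega_1A+A\Omega_2-\Delta W,\qquad A=U\Sigma V^\top. \tag{2.1}$$

In particular, $DF$ is bounded, so $F$ is Lipschitz. We call $X$ *regular* if $DF(X)$ is surjective.

The retraction is

$$R_X(\Delta U,\Delta V,\Delta W)=\big(\operatorname{qf}(U+\Delta U),\ \operatorname{qf}(V+\Delta V),\ W+\Delta W\big),$$

where $\operatorname{qf}$ is the orthogonal factor of the QR decomposition with positive diagonal [2, Example 4.1.3]. Since $I+\Omega$ is invertible for skew-symmetric $\Omega$, the map $R$ is analytic on the whole tangent bundle. It satisfies $R_X(0)=X$ and $DR_X(0)=\mathrm{id}$.

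**Algorithm 1** (from [3]). Fix $X_0\in\mathcal M$, $t\in(0,1)$, $\eta_{\max}\in[0,1)$ and $0<\theta_{\min}<\theta_{\max}<1$. Write $r_k=\|F(X_k)\|$ and set $\eta_0=\min\{\eta_{\max},r_0\}$. For $k=0,1,\dots$, as long as $r_k\ne0$:

1. Apply the conjugate gradient (CG) method to $(DF(X_k)\circ DF(X_k)^*)[\Delta Z]=-F(X_k)$, obtaining $\Delta Z_k$ such that $\xi_k=DF(X_k)^*[\Delta Z_k]$ satisfies
$$\hat\eta_k:=\|F(X_k)+DF(X_k)[\xi_k]\|/r_k\le\eta_k. \tag{2.2}$$
2. Starting from $s=1$, multiply $s$ by factors $\theta\in[\theta_{\min},\theta_{\max}]$ for as long as the test
$$\|F(R_{X_k}(s\xi_k))\|<\big(1-ts(1-\hat\eta_k)\big)r_k \tag{2.3}$$
fails. Call the accepted value $s_k$.
3. Set $X_{k+1}=R_{X_k}(s_k\xi_k)$ and $\eta_{k+1}=\min\{1-s_k(1-\hat\eta_k),\ \eta_{\max},\ r_{k+1}\}$.

Our $\xi_k$ is the vector $\widehat{\Delta X}_k$ of [3]. The listing there permits $t=0$ and prints the test at the end of the loop. We follow the analysis there, which takes $t>0$ and allows the full step $s_k=1$.

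Step 2 terminates because $t<1$ and the left side of (2.3) is at most $(1-s(1-\hat\eta_k))r_k+o(s)$. As in [3, Lemma 3.1], a run *does not break down* if every $X_k$ is regular and $F(X_k)\ne\mathbf 0$. Such a run is infinite. About the forcing terms, the proof below needs only

$$\hat\eta_k\le\min\{\eta_{\max},r_k\}. \tag{2.4}$$

## 3 Convergence Analysis

For a limit point $X_*$ of $\{X_k\}$, our hypothesis is that there are $M,\delta>0$ such that

$$\|\xi_k\|\le Mr_k\qquad\text{whenever }\operatorname{dist}(X_k,X_*)<\delta. \tag{H}$$

This is inequality (3.3) of [3] with an arbitrary constant. Since $\xi_k$ lies in the range of $DF(X_k)^*$, condition (2.2) gives

$$\|\xi_k\|=\|DF(X_k)^\dagger DF(X_k)[\xi_k]\|\le2\|DF(X_k)^\dagger\|\,r_k. \tag{3.1}$$

Thus (H) follows from any bound on $\|DF(X)^\dagger\|$ near $X_*$, such as inequality (3.2) of [3].

**Theorem 3.1.** *Suppose that an infinite run of Algorithm 1 has a limit point $X_*$ at which* (H) *holds. Then $F(X_*)=\mathbf 0$ and the whole sequence tends to $X_*$. For all large $k$ the step is full, and*

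$$\operatorname{dist}(X_{k+1},X_*)\le C_*\operatorname{dist}(X_k,X_*)^2$$

*with $C_*$ independent of $k$.*

*Proof.* Put $d_k=\operatorname{dist}(X_k,X_*)$ and $\tau=t(1-\eta_{\max})>0$. The test (2.3) gives

$$\tau s_kr_k\le r_k-r_{k+1}. \tag{3.2}$$

Hence $r_k$ decreases to a limit, and $s_kr_k\to0$.

By (H), the pairs $(X_k,\xi_k)$ with $d_k<\delta$ lie in a compact subset of the tangent bundle, and $\|s\xi_k\|\le Msr_k$. Also $\|F(X_k)+sDF(X_k)[\xi_k]\|\le(1-s)r_k+s\hat\eta_kr_k$ for $0\le s\le1$. Taylor's formula therefore gives a constant $C>0$ such that, for $d_k<\delta$ and $0\le s\le1$,

$$\|F(R_{X_k}(s\xi_k))\|\le\big(1-s(1-\hat\eta_k)\big)r_k+Cs^2r_k^2,\qquad \operatorname{dist}(X_{k+1},X_k)\le Cr_k. \tag{3.3}$$

*Full steps.* Let $d_k<\delta$. By (2.3) and (3.3), a rejected value $s$ satisfies $Csr_k\ge(1-t)(1-\eta_{\max})$. If $s_k<1$, then $s_k\ge\theta_{\min}s$ for a rejected $s$, so $s_kr_k$ is at least a fixed positive number. Since $s_kr_k\to0$, there is $k_0$ such that

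$$s_k=1\qquad\text{whenever }k\ge k_0\text{ and }d_k<\delta.$$

There are infinitely many such $k$, and for them $r_k=s_kr_k$. Hence $r_k\to0$ and $F(X_*)=\mathbf 0$.

*Convergence.* For the same $k$, inequalities (3.2) and (3.3) give

$$|d_{k+1}-d_k|\le K(r_k-r_{k+1}),\qquad K=C/\tau. \tag{3.4}$$

Choose $m\ge k_0$ with $d_m+Kr_m<\delta$. By (3.4) and induction, $d_k+Kr_k<\delta$ for all $k\ge m$. So (3.4) holds for all $k\ge m$, and summing it gives $d_k\le d_j+Kr_k$ for $j>k\ge m$. Letting $j\to\infty$ along a subsequence with $d_j\to0$, we obtain

$$d_k\le Kr_k\to0.$$

*Rate.* Let $L$ be a Lipschitz constant of $F$, so that $r_k\le Ld_k$. For $k\ge m$, inequality (3.3) with $s=1$ and (2.4) give

$$d_{k+1}\le Kr_{k+1}\le K(1+C)r_k^2\le K(1+C)L^2d_k^2.\qquad\square$$

## 4 Examples

The examples below show that (H) can hold for a run that does not break down, and that it cannot be dropped. None of this is used in section 3.

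Throughout, $n=3$, the eigenvalues are real and the singular values are distinct. We take $t\le1/2$ and $\eta_{\max}>0$, which includes the values used in the experiments of [3].

**Lemma 4.1.** *For such data, the regular points are dense in $\mathcal M$.*

*Proof.* The nonregular points are the zeros of the analytic function $\det(DF\circ DF^*)$. It therefore suffices to find one regular point in each component of $\mathcal M$.

By (2.1), a matrix $Z$ orthogonal to the range of $DF(X)$ is lower triangular, and $ZA^\top$ and $A^\top Z$ are symmetric. With $S=U^\top ZV$, this makes $S\Sigma$ and $\Sigma S$ symmetric, whence $(\sigma_i^2-\sigma_j^2)S_{ij}=0$. Thus $Z=U\operatorname{diag}(a,b,c)V^\top$.

Take rows 1 and 2 of $U$ proportional to $(1,1,1)$ and $(0,1,-1)$. Take rows 2 and 3 of $V$ proportional to $(1,-1,0)$ and $(1,1,1)$. Then $Z_{12}=Z_{13}=Z_{23}=0$ reads $a-b=a+b+c=b-c=0$, so $Z=\mathbf 0$. The signs of the remaining rows can be chosen to reach any component. $\square$

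In [3] the starting guess for CG is not prescribed, and the analysis admits every $\Delta Z_k$ satisfying (2.2). The next lemma, and with it the first two examples, uses this freedom. The third example does not.

Let $X_\circ=(I,I,\mathbf 0)$. By the inverse function theorem, two points $X,X'$ near $X_\circ$ determine a unique small tangent vector $\xi$ with $R_X(\xi)=X'$, and $\xi$ depends continuously on them. Any sequence close to $X_\circ$ that avoids the zeros of $F$ thus determines vectors $\xi_k$ joining consecutive terms, and hence numbers $r_k$ and $\hat\eta_k$.

**Lemma 4.2.** *Let $\{Y_k\}$ be such a sequence. Suppose that, with $\hat\eta_{-1}=1$,*

$$r_{k+1}<r_k/2,\qquad \hat\eta_k<\min\{\hat\eta_{k-1},\eta_{\max},r_k\}\qquad(k\ge0). \tag{4.1}$$

*Then, given any neighborhoods of the points $Y_k$, there is a run $\{X_k\}$ with full steps that does not break down and has each $X_k$ in the given neighborhood of $Y_k$.*

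*Proof.* Each $Y_k$ enters only finitely many of the strict inequalities (4.1) and $r_k>0$. They all persist when the points move within small enough neighborhoods, and by Lemma 4.1 we may move them to regular points $X_k$.

Since $\dim\mathcal M=9$, each $DF(X_k)^*$ is bijective, so $\xi_k$ has the form required in step 1. The second inequality in (4.1) gives (2.2). The first gives (2.3) with $s=1$, because $t\le1/2$. $\square$

Below, $E_{ij}$ denotes a matrix unit.

**Example 4.1** (a run satisfying (H)). Let $\Lambda=\Sigma=\operatorname{diag}(2,1,0)$ and $Y_k=(I,I,\epsilon_kE_{23})$, where $\epsilon_0>0$ is small and $\epsilon_{k+1}=\epsilon_k^2/2$. Then

$$r_k=\epsilon_k,\qquad \hat\eta_k=\epsilon_k/2,\qquad \|\xi_k\|<r_k.$$

So (4.1) holds, and the inequalities $\|\xi_k\|<r_k$ also survive small perturbations. Lemma 4.2 gives a run that does not break down, tends to $X_\circ$, and satisfies (H) with $M=1$.

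**Example 4.2** (linear convergence). Keep the same data, and put

$$G(\phi)=\begin{bmatrix}1&0&0\\0&\cos\phi&-\sin\phi\\0&\sin\phi&\cos\phi\end{bmatrix}.$$

Direct calculation gives

$$F(I,G(\phi),wE_{23})=(\cos\phi-1)E_{22}+(\sin\phi-w)E_{23},$$

$$\operatorname{qf}\big(G(\phi)+\psi G'(\phi)\big)=G(\phi+\arctan\psi).$$

For small $\phi_0>0$, set

$$\phi_k=2^{-k}\phi_0,\qquad w_k=\tan\phi_k+\phi_k^5,\qquad Y_k=(I,G(\phi_k),w_kE_{23}).$$

The step from $Y_k$ to $Y_{k+1}$ has $\psi=-\tan(\phi_k/2)$. The identities $\sin\phi\tan(\phi/2)=1-\cos\phi$ and $\sin\phi-\cos\phi\tan(\phi/2)=\tan(\phi/2)$ give

$$F(Y_k)+DF(Y_k)[\xi_k]=-\phi_{k+1}^5E_{23}.$$

Hence $r_k=\tfrac12\phi_k^2(1+O(\phi_k^2))$ and $\hat\eta_k=\tfrac1{16}\phi_k^3(1+O(\phi_k^2))$, so (4.1) holds when $\phi_0$ is small.

Apply Lemma 4.2 with $\operatorname{dist}(X_k,Y_k)<\phi_k^2$. The resulting run does not break down and converges to the solution $X_\circ$. However, $\operatorname{dist}(X_k,X_\circ)\sim\sqrt3\,\phi_k$, so the ratio of successive errors tends to $1/2$. This is the familiar behavior of Newton's method at a singular root [6].

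Thus [3, Theorem 3.4] fails without (H), even when the limit point is unique and is a solution.

**Example 4.3** (limit points that are not solutions). Let $\Lambda=\Sigma=\operatorname{diag}(3,2,1)$, for which $X_\circ$ solves the IESP. On the set $\mathcal N\subset\mathcal M$ where $\det U\det V=-1$, we have $\det(U\Sigma V^\top)=-6$ and $\det(\Lambda+W)=6$. So $F$ has no zero there. Since $\|F\|\ge\|W\|-2\|\Sigma\|$, the function $\|F\|$ has compact sublevel sets and a minimum $\mu>0$ on $\mathcal N$.

By Lemma 4.1, there is a regular $X_0\in\mathcal N$ with $(1-\tau)r_0<\mu$, where $\tau=t(1-\eta_{\max})$. The iterates stay in $\mathcal N$. Every full step is rejected, since accepting one would give $\mu\le r_{k+1}<(1-\tau)r_0$.

Suppose that $X_k$ is regular, and let $\xi_k$ be produced by CG from any starting guess. The analytic curve $s\mapsto R_{X_k}(s\xi_k)$ is nonregular for only finitely many $s\in[0,1]$. Choose the factors $\theta$ so that the trial values $s<1$ avoid these numbers. Then $X_{k+1}$ is regular.

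The resulting run does not break down. It is bounded and so has limit points, but none of them is a zero of $F$.

## 5 Conclusions

Under the local step bound (H), the conclusions of [3, Theorem 3.4] follow from three short observations. Near the limit point, a damped step lowers the residual by a fixed amount. Once the steps are full, the distance to the limit point is bounded by a multiple of the residual. Finally, the residual decreases quadratically.

Examples 4.1 and 4.2 have the same data and the same limit, but different rates. A condition that distinguishes them must therefore refer to the run, as (H) does. We have not determined for which data and starting points CG started from zero produces directions satisfying (H).

## A Appendix

### A.1 The rank of the differential at a solution

The standard way to obtain (H) is to assume that $X_*$ is regular and apply (3.1), as in [13]. For the IESP this route is closed.

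**Theorem A.1.** *For any data and any $n$, no zero of $F$ is regular.*

*Proof.* At a zero, $A=U\Sigma V^\top=\Lambda+W$ is block upper triangular. Write its minimal polynomial as $xq(x)-c$, and put $N=q(A)$. Then $N$ is nonzero and block upper triangular, and $AN=NA=cI$. By (2.1),

$$\operatorname{trace}\big(N\,DF(X)[\xi]\big)=c\operatorname{trace}\Omega_1+c\operatorname{trace}\Omega_2-\operatorname{trace}(N\Delta W)=0$$

for every $\xi$. So $N^\top$ is orthogonal to the range of $DF(X)$. $\square$

**Corollary A.1.** *If a run does not break down and has a limit point $X_*$, then $\|DF(X)^\dagger\|$ is unbounded in every neighborhood of $X_*$.*

*Proof.* Suppose that it is bounded by $b$ near $X_*$. Then (3.1) gives (H), so $X_k\to X_*$ and $F(X_*)=\mathbf 0$ by Theorem 3.1. Since each $X_k$ is regular, $\|Z\|\le b\|DF(X_k)^*[Z]\|$ for all $Z$ and all large $k$. Passing to the limit shows that $X_*$ is regular, which contradicts Theorem A.1. $\square$

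Inequality (3.2) of [3] therefore holds for no run that avoids breakdown. Its consequence (H) does hold for some such runs, by Example 4.1, and Theorem 3.1 applies to them.
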